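\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\JCW}{\mathrm{JCW}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hpsi}{\widehat{\psi}_{\tau,n}}

\title{The Optimal Slack for Finite-Sample Feasibility\\ of Smoothed Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
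A classifier that meets a risk budget on its training sample may exceed it in deployment. For ReliableNet, Akazan et al.\ prove that a smooth empirical surrogate controls the probability of confident errors once the budget $\alpha$ is lowered by a slack of order $\sqrt{d\ln n/n}$, where $d$ is the number of parameters. We determine the slack that is needed, up to an absolute constant. It is given by a weighted integral, over all margins, of the number of points that the class shatters at each margin. The upper bound needs no parametric or Lipschitz assumption. A matching worst-case lower bound holds for every shattering profile, sample size and smoothing level, for every $\alpha\le1/2$, and for all small failure probabilities. Under the original assumptions, the slack gains a factor $\sqrt\alpha$ and loses its $\ln n$. For norm-bounded networks it is independent of the width. It also avoids the factor $\ln(1/\alpha)$ that is necessary in bounds based on a single margin, even for halfspaces.
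\end{abstract}

\section{Introduction}
\label{sec_intro}

Automated decisions are often made under a limit on the probability of a harmful event. In classification, one such event is a wrong prediction made with high confidence. Its probability is unknown during training and its empirical frequency has no useful gradient, so one constrains the sample average of a smooth surrogate. The optimizer can then exploit the particular sample, and the empirical constraint must be tightened to compensate. Too little tightening breaks the guarantee, while too much excludes useful models.

Akazan, Mugenga, Geletu, Ngnotchouye and Karambal \cite{reliablenet} take this route for the Joint Confident-Wrong (JCW) probability, with the surrogate of Geletu et al.\ \cite{geletu} at smoothing level $\tau$. They assume that the parameters lie in a ball of radius $R$ in $\mathbb R^d$ and that the violation function is $L_g$-Lipschitz in them. Their finite-sample feasibility theorem states that, with probability at least $1-\rho$, every model with empirical surrogate at most $\alpha-\delta_n$ has $\JCW\le\alpha$, where
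\begin{equation}
\label{eq_source}
\delta_n=(1+m_1\tau)\left(\sqrt{\frac{d\ln(3n)+\ln(2/\rho)}{2n}}+\frac{L_gR}{2\tau n}\right)
\end{equation}
and $m_1$ is a constant of the surrogate. This condition cannot be met unless $n$ is at least of order $d/\alpha^2$.

A standard way to remove $d$ is to pick one margin, bound the surrogate from below by a step function at that margin, and apply a margin bound. This loses information. A small average of the surrogate limits the number of training points near the failure boundary at all distances at once, and a class shatters fewer points at larger distances. We quantify this effect up to a constant factor.

This paper makes three contributions.
\begin{itemize}
\item We prove a feasibility theorem for arbitrary classes, with a slack expressed through their whole margin profile (Theorem~\ref{thm_upper}).
\item We show that this slack is optimal for every profile, with no regularity condition on the profile and no rescaling of the margins (Theorem~\ref{thm_lower}).
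\item We evaluate it for Lipschitz parametrizations and for norm-bounded networks, and give a sample size beyond which no tightening is needed (Corollary~\ref{cor_main}).
\end{itemize}

Section~\ref{sec_related} discusses earlier work and Section~\ref{sec_problem} defines the problem. Section~\ref{sec_method} proves the two bounds, Section~\ref{sec_applications} applies them, and Section~\ref{sec_conclusion} concludes.

\section{State-of-the-Art}
\label{sec_related}

Three lines of work bear on the problem. The first concerns \emph{sample approximation of chance constraints}. Luedtke and Ahmed \cite{luedtke} prove feasibility for Lipschitz constraints by imposing a margin and covering the decision set. Pe\~na-Ordieres, Luedtke and W\"achter \cite{pena} extend this analysis to smoothed indicators. Like \eqref{eq_source}, such covering arguments pay for the dimension of the decision variable.

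The second concerns \emph{first-order generalization bounds}, which improve when the risk is small. Srebro, Sridharan and Tewari \cite{srebro} treat smooth losses through Rademacher complexity, at the price of a factor $\ln^3n$ in the complexity term. Larsen and Schalburg obtain tight single-margin bounds for halfspaces \cite{ls1} and for votes over finite classes \cite{ls2}. For halfspaces with margin $\gamma$ and margin loss $\alpha$, their complexity term is $\ln(e/\alpha)/\gamma^2$, and the logarithm is necessary \cite{gkl}. H{\o}gsgaard \cite{hogsgaard} gives the tight bound for votes over VC classes with zero margin loss.

The third concerns \emph{uniform convergence at an exact scale}. Alon, Hanneke, Moran and Waknine \cite{ahmw} prove the optimal additive rate in terms of the fat-shattering dimension at one scale. Zou \cite{zou} proves the optimal additive rate for learning partial concept classes. These rates do not improve with a small budget, and each involves one dimension rather than a profile.

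Our proofs borrow several ideas. Ghost samples made only of violating points appear in \cite{hogsgaard}. Chaining with divergences in place of covering numbers goes back to \cite{audibert,asadi}. Approximating a concept through its conditional law is used in \cite{haussler,zou}. The lower bound, like that of \cite{gkl}, exploits cells with atypical sample counts. What we add is a chain in which every link uses its own margin and is paid for by the surrogate's excess over the indicator, together with extremal examples for all levels of the surrogate.

\section{Problem Definition}
\label{sec_problem}

This section recalls the JCW constraint and defines the quantity that governs its slack. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

\subsection{Setup}

Let $Z_1,\dots,Z_n$ be independent labelled examples with law $P$, and let $\cZ$ be a set of examples with $P(\cZ)=1$. A classifier $\theta\in\Theta$ has logits $f_\theta$, and its confidence $c_\theta$ is its largest softmax probability. For a confidence threshold $\varepsilon$, $\JCW(\theta)$ is the probability of a wrong prediction with $c_\theta\ge\varepsilon$. As in \cite{reliablenet}, put
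\[
\ell_\theta(x,y)=\max_{y'\ne y}f_\theta(x)_{y'}-f_\theta(x)_y,\qquad
g_\theta(x,y)=\min\{c_\theta(x)-\varepsilon,\ \ell_\theta(x,y)\}.
\]
Every confident error lies in the violation set $A_\theta=\{g_\theta\ge0\}$, so $\JCW(\theta)\le P(A_\theta)$. For $\tau\in(0,1)$, $m_1>0$ and $0<m_2<m_1/(1+m_1)$, define
\[
\zeta(\tau,s)=\frac{1+m_1\tau}{1+m_2\tau e^{-s/\tau}},\qquad
\zeta_0=\zeta(\tau,0)>1,\qquad
\hpsi(\theta)=\frac1n\sum_{i=1}^n\zeta(\tau,g_\theta(Z_i)).
\]

\begin{assumption}[Measurability]
\label{ass_meas}
The set $\Theta$ is countable and each $g_\theta$ is measurable.
\end{assumption}

Under the continuity and boundary assumptions of \cite{reliablenet}, both $\JCW$ and $\hpsi$ are continuous on $\Theta\subseteq\mathbb R^d$. Our upper bounds then pass from a countable dense subset to all of $\Theta$, after doubling their constants.

\subsection{The Margin Profile}

A subset $T$ of a finite set $U\subseteq\cZ$ is \emph{$\gamma$-separated} if some $\theta$ has $g_\theta\ge0$ on $T$ and $g_\theta\le-\gamma$ on $U\setminus T$. The \emph{margin profile} $V(\gamma)$ is the largest size of a set $U$ all of whose subsets are $\gamma$-separated. It is at most the fat-shattering dimension of $\{g_\theta\}$ with gap $\gamma$. We write $\cN(\gamma)\le\infty$ for the supremum over $U$ of the number of $\gamma$-separated subsets of $U$.

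\begin{assumption}[Finite profile]
\label{ass_profile}
$V(\gamma)<\infty$ for every $\gamma>0$.
\end{assumption}

We index margins by the height of the surrogate. Let $h_\theta=\min\{1,\zeta(\tau,g_\theta)/\zeta_0\}$, which equals $1$ on $A_\theta$. For $t\in(0,1)$,
\[
B^t_\theta:=\{h_\theta>t\}=\{g_\theta>-\gamma(t)\},\qquad
\gamma(t):=\tau\ln\left(1+\Bigl(1+\frac1{m_2\tau}\Bigr)\frac{1-t}{t}\right).
\]
The function $v(t):=V(\gamma(t))$ is nondecreasing. Put
\[
\gamma_*:=\gamma(1/2)=\tau\ln\bigl(2+1/(m_2\tau)\bigr)\ge\tau .
\]

\subsection{The Slack}

Fix $\alpha,\rho\in(0,1)$ and write $L=\ln(2/\rho)$. For a relative accuracy $\eta\in(0,1/4]$, define
\[
w_\eta(t)=
\begin{cases}
1/t, & \alpha\eta\le t\le\eta,\\[1mm]
\dfrac{\eta\ln(et/\eta)}{t^2\ln(e/(1-t))}, & \eta<t<1-\eta,\\[3mm]
0,&\text{otherwise.}
\end{cases}
\]
The \emph{effective dimension} and the \emph{slack} are
\begin{equation}
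\label{eq_slack}
\Phi(\eta)=\int_0^1V(\gamma(t))\,w_\eta(t)\,dt,\qquad
\Delta_n=\inf_{0<\eta\le1/4}\left\{\alpha\eta+\frac{\Phi(\eta)+L}{\eta n}\right\}.
\end{equation}
The first part of $w_\eta$ has mass $\ln(1/\alpha)$ and sits at margins larger than $\gamma_*$. The second part has mass at most $2$. When separated subsets can be counted directly, we also use
\[
\Lambda=\int_{1/2}^1\ln\cN(\gamma(t))\,dt .
\]

\section{Methodology}
\label{sec_method}

We first prove an exponential inequality at one margin and then chain it across margins. This gives the feasibility theorem, after which we prove its optimality.

Let $\mu=nP$, and let $\Poi(\lambda)$ be the law of a Poisson process with finite intensity measure $\lambda$. For a configuration $S$, we write $S(A)$ for its number of points in $A$ and $S(h)$ for the sum of $h$ over its points. Sums over subconfigurations treat repeated points as distinct. We use three standard facts.
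\begin{itemize}
\item \emph{Mecke formula} \cite{last}. If $S\sim\Poi(\lambda)$ and $\varphi\ge0$, then
\[
\E\sum_{y\subseteq S}\varphi(y,S\setminus y)=\sum_{m\ge0}\frac1{m!}\int\E\,\varphi(y,S)\,d\lambda^m(y).
\]
\item \emph{Pajor's lemma} \cite{pajor}. A family of subsets of a finite set shatters at least as many sets as it has members.
\item \emph{Entropy inequality} \cite{blm}. For laws $Q,Q'$ and $\varphi\ge0$, we have $\E_Q\ln\varphi\le\KL(Q\|Q')+\ln\E_{Q'}\varphi$.
\end{itemize}
In Sections~\ref{sec_one} and~\ref{sec_chain}, $\Theta$ is finite. We may then identify $z$ with the vector $(g_\theta(z))_{\theta\in\Theta}$, so all the conditional laws below exist.

\subsection{An Exponential Inequality at One Margin}
\label{sec_one}

For weights $\omega:\Theta\to(0,1]$ and configurations $x,y$, define, with $\max\emptyset=0$,
\[
M(x,y)=\max\{\omega(\theta):x\subseteq A_\theta,\ y\cap B^t_\theta=\emptyset\},\qquad
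F_\omega(p)=\sum_{m\ge0}\frac{p^m}{m!}\int M(x,\emptyset)\,d\mu^m(x).
\]
The function $F_\omega$ does not depend on $t$. It satisfies $F_\omega(p)=e^{pn}\E M(X,\emptyset)$ for $X\sim\Poi(p\mu)$, and $\max\omega\le F_\omega(p)\le e^{pn}$.

Given a reference set $\bar A\subseteq\cZ$ and numbers $\pi,u>0$, define a measure $\lambda$ by
\begin{equation}
\label{eq_lambda}
d\lambda=b\,\pi\,d\mu,\qquad b=e^u-1\ \text{ on }\bar A,\qquad b=1-e^{-u}\ \text{ on }\bar A^c .
\end{equation}

\begin{lemma}[One-margin inequality]
\label{lem_one}
Let $S\sim\Poi(\pi\mu)$ and $X\sim\Poi(\lambda)$ be independent. If $\lambda\le\bar p\mu$ and $0<p\le\bar p$, then
\[
\E\Bigl[e^{\lambda(\bar A^c)}\max_{\theta:\,X\subseteq A_\theta}\omega(\theta)\,e^{u(S(\bar A)-S(B^t_\theta))}\Bigr]
\le\min\bigl\{(\bar p/p)^{v(t)}F_\omega(p),\ \cN(\gamma(t))\bigr\}.
\]
\end{lemma}

\begin{proof}
For every set $B$,
\[
e^{u(S(\bar A)-S(B))}=\sum_{y\subseteq S,\ y\cap B=\emptyset}\ \Bigl(\prod_{z\in y}b(z)\Bigr)e^{-u(S\setminus y)(\bar A^c)} .
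\]
Indeed, both sides factor over the points of $S$. A point contributes $e^u$ in $\bar A\setminus B$, $e^{-u}$ in $B\setminus\bar A$, and $1$ elsewhere. Take $B=B_\theta^t$, move the maximum inside the sum, and apply the Mecke formula to $S$. Since $\E e^{-uS(\bar A^c)}=e^{-\lambda(\bar A^c)}$, the left side of the lemma is at most
\[
\sum_{m\ge0}\frac1{m!}\int\E M(X,y)\,d\lambda^m(y)=\E\sum_{x\subseteq X}M(x,X\setminus x).
\]
The equality is the Mecke formula for $X$. The last sum has at most $\cN(\gamma(t))$ nonzero terms, each at most $1$. This proves the second bound.

For the first bound, fix $X$ and $s\ge0$, and consider the family $\{x\subseteq X:M(x,X\setminus x)>s\}$. Any $x$ shattered by this family consists of at most $v(t)$ distinct points and satisfies $M(x,\emptyset)>s$. Pajor's lemma and integration over $s$ give
\[
\sum_{x\subseteq X}M(x,X\setminus x)\le\sum_{x\subseteq X,\ |x|\le v(t)}M(x,\emptyset).
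\]
The right side has expectation $\sum_{m\le v(t)}\frac1{m!}\int M(x,\emptyset)\,d\lambda^m\le(\bar p/p)^{v(t)}F_\omega(p)$.
\end{proof}

\subsection{Chaining Across Margins}
\label{sec_chain}

We reveal the sample in small portions and estimate the violation set after each one. If the surrogate is much larger than the indicator, these estimates may be poor. The same excess makes the surrogate conservative, and the proof shows that this second effect is the larger one.

\begin{proposition}[Conditional deviation]
\label{prop_chain}
Let $S$ have the law $\Poi(\mu)$ conditioned on an event of probability $e^{-K}$. Let $\theta$ be a function of $S$, and suppose that $k:=\E\mu(A_\theta)\ge\alpha n$. There is an absolute constant $C_1$ such that, for every $\eta\in(0,1/4]$,
\[
k-\E S(h_\theta)\le C_1\,\mathcal U,\qquad \mathcal U:=\eta k+\frac{K+\Phi(\eta)}{\eta}.
\]
The same holds with $\Lambda$ in place of $\Phi(\eta)$.
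\end{proposition}

\begin{proof}
Put $G(t)=k-\E S(B^t_\theta)$. This function is bounded, nondecreasing and at most $k$. Write $G=G^+-G^-$ and $\Xi=\int_0^1G^-(t)\,dt$. Then
\begin{equation}
\label{eq_layer}
k-\E S(h_\theta)=\int_0^1G^+(t)\,dt-\Xi .
\end{equation}
Let $\kappa\le1/544$ be a positive constant, to be fixed at the end. Constants $C$ do not depend on $\kappa$, while constants $C_\kappa$ may.

\medskip\noindent\emph{Step 1: splitting the sample.}
Define
\[
t_j=2^j\eta,\qquad \pi_j=\kappa^2t_j^2,\qquad p_j=(1-e^{-1/10})\pi_j\in[\pi_j/11,\pi_j]
\]
for $j_-\le j\le j_+$. Here $j_-=-\lceil\frac12\log_2(1/\alpha)\rceil$, and $j_+\ge1$ is the largest index with $t_j\le1/2$. Mark the points of $S$ independently, giving mark $j$ with probability $\pi_j$ for $j_-<j\le j_+$. The remaining points receive the mark $*=j_++1$, which has probability $\pi_*\ge1/2$. Let $S_j$ consist of the points with mark $j$.

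Without the conditioning, the $S_j$ would be independent with laws $\Poi(\pi_j\mu)$. We call this product the reference law. The actual joint law has divergence $K$ from it, and
\begin{equation}
\label{eq_thin}
\E S_j(B^t_\theta)=\pi_j(k-G(t)).
\end{equation}
We will use the estimates
\begin{equation}
\label{eq_dyadic}
\sum_{j\le j_+}t_jG^-(t_j)\le2\Xi,\qquad
\sum_{j_-<j\le0}v(t_j)+\sum_{j=1}^{j_+}j2^{-j}v(t_j)\le C\Phi(\eta).
\end{equation}
The first follows by integrating the nonincreasing function $G^-$ over the intervals $[t_j/2,t_j]$. The second follows by integrating $vw_\eta$ over the disjoint intervals $[t_j,3t_j/2]\subseteq[\alpha\eta,3/4]$, $j_-<j\le j_+$.

\medskip\noindent\emph{Step 2: the large margins.}
For $j_-\le j\le0$ and $\vartheta\in\Theta$, let
\[
\omega_j(\vartheta)=\exp\Bigl(-\frac1{10}\sum_{j_-<i\le j}S_i(B_\vartheta^{t_i})\Bigr),\qquad\omega=\omega_0 .
\]
Apply Lemma~\ref{lem_one} with weights $\omega_{j-1}$ and with $\bar A=\emptyset$, $t=t_j$, $\pi=\pi_j$, $u=1/10$, $\bar p=p_j$, $p=p_{j-1}$. Under the reference law, it bounds the expectation of $F_{\omega_j}(p_j)$ over $S_j$ by $4^{v(t_j)}F_{\omega_{j-1}}(p_{j-1})$. Also $p_{j_-}n\le\eta^2\alpha n\le\eta^2k$. By induction and \eqref{eq_dyadic}, the reference expectation of $F_\omega(p_0)$ is at most $\exp(\eta^2k+C\Phi(\eta))$. The entropy inequality and \eqref{eq_thin} now give
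\begin{equation}
\label{eq_H0}
\begin{aligned}
0\le H_0:=\E\ln\frac{F_\omega(p_0)}{\omega(\theta)}
&\le K+\eta^2k+C\Phi(\eta)+\sum_{j\le0}\pi_j\bigl(k+G^-(t_j)\bigr)\\
&\le C\eta\,(\mathcal U+\kappa^2\Xi).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: one refinement.}
We construct observations $W_j$ and sets $\bar A_j$ determined by them. Start with $W_0=(S_i)_{i\le0}$ and $\bar A_0=\emptyset$. Stage $j\in\{1,\dots,*\}$ uses a level $t$ and a number $u>0$, both deterministic, and proceeds as follows.
\begin{enumerate}
\item Form $\lambda$ from \eqref{eq_lambda} with $\bar A=\bar A_{j-1}$ and $\pi=\pi_j$.
\item Given everything drawn so far, draw a ghost sample $X\sim\Poi(\lambda|_{A_\theta})$.
\item Using fresh randomness, draw $\theta'$ from the conditional law of $\theta$ given $(W_{j-1},S_j,X)$.
\item Set $W_j=(W_{j-1},S_j,X,\theta')$ and $\bar A_j=A_{\theta'}$.
\end{enumerate}
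Write $\KL(Y\mid W)$ for the expected divergence of the conditional law of $Y$ given $W$ from its reference law. In the reference law, $X$ is an independent $\Poi(\lambda)$ process. Put $T_j=(S_i)_{i>j}$ and
\[
K_j=\KL(T_j\mid W_j),\qquad d_j=\E\mu(A_\theta\triangle\bar A_j),\qquad
\Gamma_j=\E\bigl[\mu(\bar A_j)-S_i(\bar A_j)/\pi_i\bigr]\quad(i>j).
\]
The value of $\Gamma_j$ does not depend on $i>j$. Indeed, given $S$ and $W_j$, the unrevealed marks are independent, with probabilities proportional to the $\pi_i$. We have $K_0\le K$, $d_0=k$, $\Gamma_0=0$ and $K_*=0$.

We claim that, with $H=H_0+v(t)\bigl(u+\ln(\pi_j/p_0)\bigr)$,
\begin{align}
K_j&\le K_{j-1}+H+\pi_ju\bigl(\Gamma_{j-1}-G(t)\bigr)+\pi_j(e^u-1-u)\,d_{j-1},\label{eq_K}\\
d_j&\le\frac{2K_j}{\pi_j(1-e^{-u})}.\label{eq_d}
\end{align}

Abbreviate $W=W_{j-1}$, $A=A_\theta$ and $\bar A=\bar A_{j-1}$, and put $Q=\KL(S_j,X\mid W)$. The pair $(W,T_{j-1})$ determines $\theta$, and $\Poi(\lambda|_A)$ has divergence $\lambda(A^c)$ from $\Poi(\lambda)$. Moreover, $\theta'$ is independent of $T_j$ given $(W,S_j,X)$. Expanding $\KL(S_j,X,T_j\mid W)$ by the chain rule in two ways therefore gives
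\begin{equation}
\label{eq_chainrule}
K_{j-1}+\E\lambda(A^c)=Q+K_j .
\end{equation}
Conditionally on $W$, apply the entropy inequality to the integrand of Lemma~\ref{lem_one}, with $\bar p=\pi_je^u$ and $p=p_0$. Since $X\subseteq A$, the maximum in that integrand is at least its term at the actual $\theta$. Hence
\[
Q\ge\E\lambda(\bar A^c)+u\,\E\bigl[S_j(\bar A)-S_j(B^t_\theta)\bigr]-H .
\]
By \eqref{eq_thin} and the definition of $\Gamma_{j-1}$,
\[
\E\bigl[S_j(\bar A)-S_j(B^t_\theta)\bigr]=\pi_j\bigl(\E\mu(\bar A)-\Gamma_{j-1}-k+G(t)\bigr).
\]
Since $e^{-u}-1+u\le e^u-1-u$, we also have
\begin{align*}
\lambda(A^c)-\lambda(\bar A^c)&=\pi_j(e^u-1)\mu(\bar A\setminus A)-\pi_j(1-e^{-u})\mu(A\setminus\bar A)\\
&\le\pi_ju\bigl(\mu(\bar A)-\mu(A)\bigr)+\pi_j(e^u-1-u)\mu(A\triangle\bar A).
\end{align*}
Substituting these three relations into \eqref{eq_chainrule} proves \eqref{eq_K}.

For \eqref{eq_d}, let $\MI$ denote mutual information conditional on $(W,S_j)$. By \eqref{eq_chainrule},
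\[
\MI(\theta;X)=\E\lambda(A^c)-\KL(X\mid W,S_j)=\E\lambda(A^c)-Q+\KL(S_j\mid W)\le K_j ,
\]
because $\KL(S_j\mid W)\le K_{j-1}$. The variables $\theta$ and $\theta'$ are independent and identically distributed given $(W,S_j,X)$. Thus $X\subseteq A_{\theta'}$ almost surely, and
\[
\MI(\theta';X\mid\theta)\le\MI(\theta';X,\theta)=\MI(\theta';X)=\MI(\theta;X)\le K_j .
\]
Given $(W,S_j,\theta)$, the process $X$ avoids a fixed set $D\subseteq A_\theta$ with probability $e^{-\lambda(D)}$. Given $\theta'$ as well, it avoids $A_\theta\setminus A_{\theta'}$ with probability one. Therefore $\MI(\theta';X\mid\theta)\ge\E\lambda(A_\theta\setminus A_{\theta'})$. Symmetry in $\theta,\theta'$ and the bound $\lambda\ge\pi_j(1-e^{-u})\mu$ give \eqref{eq_d}.

\medskip\noindent\emph{Step 4: the intermediate margins.}
Run stages $1\le j\le j_+$ with $t=t_j$ and $u=1/10$. Set $I_0=K+\pi_0k$ and $I_j=K_j$ for $j\ge1$, and put
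\[
\Gamma=\max_{0\le j\le j_+}\Gamma_j\ge0,\qquad\Sigma=\sum_{j=0}^{j_+}\frac{I_j}{t_j}.
\]
The sum $\Sigma$ is finite by \eqref{eq_chainrule}. By \eqref{eq_d} and the choice of $I_0$, we have $d_j\le22I_j/\pi_j$ for $0\le j\le j_+$. Since $\pi_j=4\pi_{j-1}$ and $88(e^{1/10}-1.1)<1/2$, inequality \eqref{eq_K} yields
\[
I_j\le\tfrac32I_{j-1}+H_0+4j\,v(t_j)+\kappa^2t_j^2\bigl(\Gamma+G^-(t_j)\bigr).
\]
Divide by $t_j$ and sum. By \eqref{eq_dyadic}, \eqref{eq_H0} and $\sum_jt_j\le1$,
\begin{equation}
\label{eq_Sigma}
\Sigma\le\tfrac34\Sigma+C(\mathcal U+\kappa^2\Xi)+\kappa^2\Gamma .
\end{equation}

To bound $\Gamma$, let $\chi=\mathbf 1_{\bar A_j}-\mathbf 1_{\bar A_{j-1}}$, which is determined by $W_j$. For fixed $\chi$ and $0<\beta\le1$, the reference expectation of $\exp\{\beta(\pi_*\int\chi\,d\mu-S_*(\chi))\}$ is at most $\exp\{\pi_*\beta^2\int|\chi|\,d\mu\}$. The entropy inequality, applied given $W_j$, shows that
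\[
\Gamma_j-\Gamma_{j-1}\le2K_j/\beta+\beta(d_j+d_{j-1}).
\]
Taking $\beta=\kappa t_j$ and summing gives $\Gamma\le(2+22+44)\Sigma/\kappa$. As $68\kappa\le1/8$, the last term of \eqref{eq_Sigma} is at most $\Sigma/8$. Thus $\Sigma\le C(\mathcal U+\kappa^2\Xi)$. Since $1/4<t_{j_+}\le1/2$, we obtain
\begin{equation}
\label{eq_end}
K_{j_+}+H_0\le C(\mathcal U+\kappa^2\Xi),\qquad
\Gamma\le C(\mathcal U/\kappa+\kappa\Xi),\qquad
d_{j_+}\le C(\mathcal U/\kappa^2+\Xi).
\end{equation}

\medskip\noindent\emph{Step 5: the small margins.}
For each $t\in[1/2,1-\eta)$ separately, run stage $*$ with $u=\kappa\ln(e/(1-t))$. Then $\kappa\le u\le\kappa\ln(e/\eta)$. Since $K_*=0$ and $e^u-1-u\le u^2e^u$, inequality \eqref{eq_K} gives
\[
G^+(t)\le\Gamma+\frac2\kappa(K_{j_+}+H_0)+ue^ud_{j_+}+\frac{2v(t)}{u}\Bigl(u+\ln\frac{11}{\kappa^2\eta^2}\Bigr).
\]
The last term is at most $C_\kappa v(t)w_\eta(t)/\eta$. Also $\int_0^1ue^u\,dt\le C\kappa$. Together with \eqref{eq_end}, these bounds yield
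\[
\int_{1/2}^{1-\eta}G^+(t)\,dt\le C_\kappa\,\mathcal U+C\kappa\,\Xi .
\]
By monotonicity, $\int_0^{1/2}G^+\le2\int_{1/2}^{3/4}G^+$, and clearly $\int_{1-\eta}^1G^+\le\eta k$. So the right side of \eqref{eq_layer} is at most $C_\kappa\mathcal U+(C\kappa-1)\Xi$. Fixing $\kappa$ with $C\kappa\le1$ proves the first assertion.

For the version with $\Lambda$, omit Step 2, set $\omega\equiv1$ and $H_0=0$, and use the second bound of Lemma~\ref{lem_one}. Then \eqref{eq_K} holds with $H=\ln\cN(\gamma(t))$. These terms contribute at most $\ln\cN(\gamma_*)/\eta\le2\Lambda/\eta$ to \eqref{eq_Sigma}, and at most $2\Lambda/\kappa$ to the integral in Step 5. Nothing else changes.
\end{proof}

\subsection{Finite-Sample Feasibility}

\begin{theorem}[Feasibility from the margin profile]
\label{thm_upper}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{ass_meas} and~\ref{ass_profile}. Fix $\tau,\alpha,\rho\in(0,1)$ and $n\ge1$. With probability at least $1-\rho$, every $\theta\in\Theta$ satisfies
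\[
\hpsi(\theta)\le\zeta_0\,(\alpha-C\Delta_n)\quad\Longrightarrow\quad\JCW(\theta)\le\alpha .
\]
In particular, this covers the output of any training algorithm. The statement remains true if $\Phi(\eta)$ is replaced by $\Lambda$ in \eqref{eq_slack}.
\end{theorem}

\begin{proof}
The failure event is an increasing union of the failure events of finite subsets of $\Theta$, so we may assume that $\Theta$ is finite. Take $C=2C_1$, and choose $\eta$ with
\[
\alpha\eta+(\Phi(\eta)+L)/(\eta n)\le2\Delta_n .
\]
Extend the sample to an infinite i.i.d.\ sequence. Let $S$ consist of its first $N$ points, where $N$ is an independent Poisson variable with mean $n$. Then $S\sim\Poi(\mu)$.

Let $\mathcal E$ be the event that some $\theta$ has $\mu(A_\theta)>\alpha n$ and $S(h_\theta)\le n(\alpha-C\Delta_n)$. If the implication in the theorem fails and $N\le n$, then $\mathcal E$ occurs. Since $\Pr\{N\le n\}\ge1/2$, it suffices to prove $\Pr(\mathcal E)\le\rho/2$.

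Suppose that $\Pr(\mathcal E)=e^{-K}>0$. Then $C\Delta_n\le\alpha$, so $C_1\eta\le1$. Condition on $\mathcal E$ and let $\theta$ be its first witness. Proposition~\ref{prop_chain} gives
\[
(1-C_1\eta)\alpha n\le(1-C_1\eta)k\le n(\alpha-2C_1\Delta_n)+C_1\frac{K+\Phi(\eta)}\eta .
\]
Hence $(K+\Phi(\eta))/\eta\ge2n\Delta_n-\alpha\eta n\ge(\Phi(\eta)+L)/\eta$, so $K\ge\ln(2/\rho)$. The proof with $\Lambda$ is the same.
\end{proof}

\subsection{Optimality of the Slack}

We build hard problems from disjoint blocks, each of which adds one to the profile. In this subsection $k=\alpha n$, masses refer to $\mu=nP$, and
\[
\phi(t)=\int_t^1w_\eta(s)\,ds .
\]

A \emph{block of level $t$} has $M\ge2$ points, each of mass $\nu$, and a parameter chooses one of them. In a \emph{selection block}, only the chosen point is violating. In a \emph{deletion block}, all points but the chosen one are violating. We set $h=1$ on the violating points and $h=t$ on the others. The violating mass $a$ equals $\nu$ or $(M-1)\nu$, whatever the choice. The \emph{gain} of the block is $a-\E\min S(h)$, where $S$ is the Poisson process on the block and the minimum is over the $M$ choices.

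Let $c_1\le1/4$ be the constant of Lemma~\ref{lem_poisson} in the appendix.

\begin{lemma}[Extremal blocks]
\label{lem_blocks}
Let $\alpha\le1/2$, $\eta\le c_1$ and $\eta^2k\ge2$. For every $t\in(0,1-\eta)$ there is a block of level $t$ with gain at least $c\eta a$ and
\[
c\min\{\phi(t)/\eta^2,\ k\}\le a\le k/2 .
\]
Its total mass is at most $a/\alpha$, and $\int h\,d\mu\le2a$ for every choice.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_M$ be the counts of the points. A selection block has gain at least $\nu-\E\min_iY_i-tM\nu$. A deletion block has gain $(1-t)\E\max_iY_i-\nu$. Its total mass is at most $2a$, so it always satisfies the last sentence of the lemma. Direct integration gives
\begin{equation}
\label{eq_phi}
\phi(t)\le\ln\min\{\eta/t,1/\alpha\}+2\quad(t\le\eta),\qquad
\phi(t)\le\frac\eta t\Bigl(2+\ln\frac t\eta\Bigr)\quad(t\ge\eta).
\end{equation}

\emph{Case $t\le c_1\eta$.} Use a selection block with
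\[
M=\bigl\lfloor\min\{2c_1\eta/t,\ 1/\alpha,\ e^{\eta^2k/2}\}\bigr\rfloor\ge2,\qquad a=\nu=\eta^{-2}\ln M .
\]
Then $a\le k/2$, $M\nu\le a/\alpha$ and $tM\nu\le2c_1\eta a\le a$. By Lemma~\ref{lem_poisson}, the gain is at least $4c_1\eta a-2c_1\eta a$. By \eqref{eq_phi}, $\min\{\phi(t),\eta^2k\}\le C\ln M$, which gives the lower bound on $a$.

\emph{Case $c_1\eta<t\le c_1$.} Put $y=t/(c_1\eta)>1$, and use a deletion block with
\[
M=\lceil y\rceil,\qquad\nu=(c_1/t)^2\ln M=(y\eta)^{-2}\ln M .
\]
Since $y/2\le M-1\le y$, we have $\ln M/(2y\eta^2)\le a\le\eta^{-2}\le k/2$. By \eqref{eq_phi}, $\phi(t)\le C(\ln M)/y$. Lemma~\ref{lem_poisson} gives $\E\max_iY_i\ge(1+4t)\nu$. The gain is therefore at least $(3t-4t^2)\nu\ge2t\nu\ge2c_1\eta a$.

\emph{Case $t>c_1$.} Put $s=1-t>\eta$, and use a deletion block with
\[
M=\lceil6/\eta\rceil,\qquad \nu=\frac{sq}4,\qquad q=\Bigl\lfloor\frac{\ln(6/\eta)}{\ln(6/s)}\Bigr\rfloor\ge1 .
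\]
We have $\Pr\{Y_i=q\}\ge e^{-\nu}(\nu/q)^q\ge(s/6)^q\ge1/M$. Thus $\E\max_iY_i\ge q/2$, and the gain is at least $\nu\ge\eta a/6$. Also $a\le\ln(6/\eta)/\eta\le\eta^{-2}\le k/2$. Finally,
\[
a\ge\frac{5\nu}\eta\ge\frac{c\,s\ln(e/\eta)}{\eta\ln(e/s)},\qquad
\phi(t)\le\frac{\eta\,s\ln(e/\eta)}{c_1^2\ln(e/s)} . \qedhere
\]
\end{proof}

\begin{theorem}[Optimality for every profile]
\label{thm_lower}
There are absolute constants $c,\rho_0>0$ with the following property. Let $\bar V:(0,\infty)\to\{0,1,2,\dots\}$ be nonincreasing. Let $n\ge1$, $\tau\in(0,1)$, $\varepsilon\in(1/2,1)$, $\alpha\in(0,1/2]$ and $\rho\in(0,\rho_0]$. Compute $\bar\Phi$ and $\bar\Delta_n$ from $\bar V$ by \eqref{eq_slack}. Then there is a binary classification problem, with $\cZ$ and $\Theta$ finite and $V\le\bar V$, in which with probability greater than $\rho$ some $\theta$ satisfies
\[
\hpsi(\theta)\le\zeta_0\bigl(\alpha-c\min\{\alpha,\bar\Delta_n\}\bigr)\qquad\text{and}\qquad\JCW(\theta)>\alpha .
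\]
\end{theorem}

\begin{proof}
Take $\rho_0=e^{-30}$ and $\eta=\min\{c_1,\bar\Delta_n/(2\alpha)\}$. Since $2\alpha\eta\le\bar\Delta_n$, definition \eqref{eq_slack} gives
\begin{equation}
\label{eq_fixed}
\bar\Phi(\eta)+L\ge\eta^2k .
\end{equation}
Our problem consists of some blocks from Lemma~\ref{lem_blocks}, with $\sum_la_l\le k$, and two further points. The point $z_1$ has mass $k-\sum_la_l$ and is always violating. The point $z_0$ is never violating, has $h=0$, and carries the rest of the total mass $n$. This remainder is nonnegative because block $l$ has mass at most $a_l/\alpha$. A parameter $\theta$ makes one choice in each block. Thus $P(A_\theta)=\alpha$ and $\int h_\theta\,dP\le2\alpha$ for all $\theta$.

Put $\Psi_m=\min_\theta\sum_{i\le m}h_\theta(Z_i)$. We first choose the blocks so that
\begin{equation}
\label{eq_goal}
\Pr\{\Psi_n\le(1-c\eta)k\}>\rho .
\end{equation}
Let $C_2\ge2$ be a large absolute constant, fixed in the second case below.

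\emph{Case $\eta^2k\le C_2L$.} Use no blocks, so that $\Psi_n$ is binomial with mean $k$. Put $L'=\ln(1/\rho)/10\ge3$. If $k<4L'$, then $\Pr\{\Psi_n=0\}\ge e^{-2k}>\rho$. Otherwise, apply \eqref{eq_reverse} with $\xi=\sqrt{L'/k}\ge\eta/\sqrt{11C_2}$. It gives $\Pr\{\Psi_n\le(1-\xi)k\}\ge e^{-9L'}>\rho$.

\emph{Case $\eta^2k>C_2L$.} By \eqref{eq_fixed}, $\bar\Phi(\eta)\ge\eta^2k/2$. With $\inf\emptyset=1$, we have
\[
\bar\Phi(\eta)=\sum_{l\ge1}\phi\bigl(\inf\{t:\bar V(\gamma(t))\ge l\}\bigr).
\]
Since $\phi$ is continuous, there are finitely many levels $s_1\le s_2\le\cdots$ in $(0,1-\eta)$ with $\bar V(\gamma(s_l))\ge l$ and $\sum_l\phi(s_l)\ge\eta^2k/4$. Take a block of each level. Their violating masses are at most $k/2$ each and sum to at least $ck$. Keep the longest initial segment with $\sum_la_l\le k$. Its violating mass is still at least $ck$. Gains add over blocks, so $\E\Psi_N\le k-c\eta k$ for an independent Poisson variable $N$ with mean $n$.

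Using the minimizer for $m$ points on the additional points gives $\E\Psi_n\le\E\Psi_m+2\alpha(n-m)^+$. Hence $\E\Psi_n\le\E\Psi_N+2\sqrt k$. Replacing $Z_i$ by an independent copy $Z_i'$ increases $\Psi_n$ by at most $h_\theta(Z_i')$, where $\theta$ is the original minimizer. The Efron--Stein inequality \cite{blm} bounds the variance by the sum of the expected squared increases, so $\operatorname{Var}\Psi_n\le2k$. By Chebyshev's inequality,
\[
\Pr\bigl\{\Psi_n\le k-c\eta k+4\sqrt k\bigr\}\ge1/2 .
\]
Here $c$ does not depend on $C_2$, and $\sqrt k\le\eta k/\sqrt{C_2}$. A large enough $C_2$ gives \eqref{eq_goal}.

\emph{Realization by classifiers.} Give all points the same label. With two classes,
\[
g=\min\bigl\{(1+e^{-|\ell|})^{-1}-\varepsilon,\ \ell\bigr\},
\]
so a suitable logit difference $\ell$ produces any value $g<1-\varepsilon$. For small $\xi>0$, let $g_\theta=\xi$ on violating points, $g_\theta=-\gamma(s_l)$ on the other points of block $l$, and $g_\theta(z_0)=-1/\xi$. Then $\JCW(\theta)=\alpha$, and $\zeta(\tau,g_\theta)/\zeta_0\to h_\theta$ uniformly as $\xi\to0$. So, for small $\xi$, \eqref{eq_goal} gives $\min_\theta\hpsi(\theta)\le\zeta_0(\alpha-c\alpha\eta)$ with probability greater than $\rho$. Replacing $P$ by its mixture with a small enough point mass at $z_1$ preserves this strict inequality and makes $\JCW(\theta)>\alpha$ for all $\theta$. Moreover, $\alpha\eta\ge c\min\{\alpha,\bar\Delta_n\}$.

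It remains to check the profile. Every positive margin equals $\gamma(t)$ for some $t$. A set whose subsets are all $\gamma(t)$-separated contains neither $z_0$ nor $z_1$, and no point of a block of level above $t$. It has at most one point in each other block, since two points of a selection block are never both violating and two points of a deletion block are never both non-violating. If $l\ge1$ blocks have level at most $t$, then $V(\gamma(t))\le l\le\bar V(\gamma(s_l))\le\bar V(\gamma(t))$. If none does, then $V(\gamma(t))=0$.
\end{proof}

\section{Applications}
\label{sec_applications}

We now evaluate the slack for two families of models and compare it with earlier guarantees.

\begin{corollary}[Explicit rates]
\label{cor_main}
Under Assumption~\ref{ass_meas}, define $D$ in either of the following situations.
\begin{itemize}
\item[(i)] If $\Theta$ lies in a ball of radius $R$ in $\mathbb R^d$ and $g_\theta(z)$ is $L_g$-Lipschitz in $\theta$ for $z\in\cZ$, put
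\[
D=d\ln\bigl(2+L_gR/\gamma_*\bigr).
\]
\item[(ii)] If $V(\gamma)\le r^2/\gamma^2$ for all $\gamma>0$, put
\[
D=\frac{r^2}{\gamma_*^2}\min\Bigl\{\ln\frac e\alpha,\ \frac{\gamma_*}\tau\Bigr\}\le\frac{r^2}{\tau^2\ln(2+1/(m_2\tau))}.
\]
\end{itemize}
Then, with probability at least $1-\rho$, every $\theta$ with
\[
\hpsi(\theta)\le\zeta_0\left(\alpha-C\sqrt{\frac{\alpha\,(D+\ln(2/\rho))}n}\right)
\]
satisfies $\JCW(\theta)\le\alpha$. In particular, the untightened constraint $\hpsi(\theta)\le\alpha$ suffices once
\[
n\ge C^2\left(\frac{1+m_1\tau}{(m_1-m_2)\tau}\right)^2\frac{D+\ln(2/\rho)}\alpha .
\]
\end{corollary}

\begin{proof}
We use the bounds on $\gamma(t)$ from Lemma~\ref{lem_gamma}. In (i), parameters that $\gamma$-separate different subsets of one set are at distance at least $\gamma/L_g$. A volume comparison gives $\cN(\gamma)\le(1+2L_gR/\gamma)^d$, so $V$ is finite. Since $\gamma(t)\ge(1-t)\gamma_*$, we get $\Lambda\le CD$.

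In (ii), the range $t\le\eta$ contributes to $\Phi(\eta)$ at most
\[
r^2\int_0^{\ln(1/\alpha)}\frac{dx}{(\gamma_*+\tau x)^2}\le D .
\]
The range $\eta<t\le1/2$ contributes at most $2r^2/\gamma_*^2\le2D$. The remaining range contributes at most
\[
\frac{4r^2}{\gamma_*^2}\,\eta\ln\frac e\eta\int_\eta^{1/2}\frac{ds}{s^2\ln(e/s)}\le CD,
\]
as one sees by splitting the integral at $\sqrt\eta$. Thus $\Phi(\eta)\le CD$ for all $\eta$.

In both cases, apply Theorem~\ref{thm_upper} and bound the infimum by its value at $\eta=\sqrt{(D+L)/(\alpha n)}$. If this $\eta$ exceeds $1/4$, the stated threshold is negative for $C\ge4$ and there is nothing to prove. The last assertion follows from $1-1/\zeta_0=(m_1-m_2)\tau/(1+m_1\tau)$.
\end{proof}

\paragraph{Lipschitz parametrizations.}
Part (i) has the assumptions of \cite{reliablenet}. Whenever \eqref{eq_source} is usable, that is, $\delta_n<\alpha$, we have $L_gR/\gamma_*<2n$ and hence $D\le2d\ln(3n)$. The new slack is then at most $C\sqrt\alpha\,\delta_n$. The sample size needed for a positive threshold falls from order $d\alpha^{-2}\ln(d/\alpha)$ to order $D/\alpha$, at fixed confidence.

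\paragraph{Norm-bounded networks.}
Consider two classes and inputs of norm at most $B$. Let the logit difference be a bias-free ReLU network of depth $q$ whose layers have Frobenius norms at most $M_1,\dots,M_q$. For any $m$ examples and independent random signs $\sigma_i$, Golowich, Rakhlin and Shamir \cite[Theorem 1]{golowich} prove that
\[
\E\sup_\theta\sum_{i\le m}\sigma_i\ell_\theta(z_i)\le\frac r2\sqrt m,\qquad r=2B\bigl(\sqrt{2q\ln2}+1\bigr)\prod_{i\le q}M_i .
\]
As $g_\theta$ is a $1$-Lipschitz function of $\ell_\theta$, the contraction principle gives the same bound for $g_\theta$. If all subsets of the $m$ examples are $\gamma$-separated, that expectation is at least $m\gamma/2$. Hence $V(\gamma)\le r^2/\gamma^2$, and part (ii) applies at every width.

Depth one is the case of halfspaces. The largest margin at which $\zeta$ dominates the unit step is $\tau\ln(m_1/m_2)$. For fixed $m_1,m_2$, the bound of \cite{ls1} at this margin has complexity term of order $r^2\tau^{-2}\ln(e/\alpha)$. Our $D$ is smaller by a factor of order at least $\ln(e/\alpha)\ln(e/\tau)$, and it stays bounded as $\alpha\to0$. There is no conflict with the lower bound of \cite{gkl}, which concerns the number of training errors at one margin.

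\section{Conclusion}
\label{sec_conclusion}

The slack that makes a smoothed empirical chance constraint safe is governed by the weighted integral $\Phi$ of the margin profile. Theorems~\ref{thm_upper} and~\ref{thm_lower} identify it up to a constant factor for the normalized constraint $\hpsi/\zeta_0$, in the worst case over classes with a given profile. They also show that the tail of the surrogate has a statistical benefit. It moves the cost of a small risk budget to large margins, where the class is simpler.

\paragraph{Limitations and future work.}
The constants are large and have not been optimized, so a held-out certificate such as the one in \cite{reliablenet} remains the practical way to certify one trained model. The lower bound is a worst case over classes and distributions, and a particular problem may need less slack. The class, the threshold $\varepsilon$ and the level $\tau$ are fixed before the sample is seen. A predetermined schedule of $J$ smoothing levels is covered by replacing $\rho$ with $\rho/J$. Sharp constants and distribution-dependent versions of $\Phi$ remain open.

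\appendix
\section{Appendix}

We collect two elementary estimates used above.

\subsection{Margins of the Smoothing Family}

\begin{lemma}[Margin bounds]
\label{lem_gamma}
For $t\le1/2$, $\gamma(t)\ge\gamma_*+\tau\ln(1/(2t))$. For all $t\in(0,1)$, $\gamma(t)\ge(1-t)\gamma_*$.
\end{lemma}

\begin{proof}
Put $a=1+1/(m_2\tau)>1$, so that $e^{\gamma_*/\tau}=1+a$. For $t\le1/2$,
\[
2te^{\gamma(t)/\tau}=2a-2t(a-1)\ge1+a .
\]
This proves both claims in that range. For $t\ge1/2$, the number $x=(1-t)/t$ lies in $[1-t,1]$, and concavity gives $\ln(1+ax)\ge x\ln(1+a)$.
\end{proof}

\subsection{Extremes of Poisson Counts}

We use the reverse Chernoff bound of Klein and Young \cite{klein}. Let $Y$ be binomial with success probability at most $1/2$ and mean $\nu$. If $0<\xi\le1/2$ and $\xi^2\nu\ge3$, then
\begin{equation}
\label{eq_reverse}
\min\bigl\{\Pr\{Y\le(1-\xi)\nu\},\ \Pr\{Y\ge(1+\xi)\nu\}\bigr\}\ge e^{-9\xi^2\nu}.
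\end{equation}
By convergence in total variation, this also holds for Poisson variables.

\begin{lemma}[Poisson extremes]
\label{lem_poisson}
There is an absolute constant $c_1\in(0,1/4]$ with the following property. If $M\ge2$ and $Y_1,\dots,Y_M$ are independent Poisson variables with mean $\nu\ge\ln M$, then
\[
\E\max_iY_i\ge\nu+4c_1\sqrt{\nu\ln M},\qquad\E\min_iY_i\le\nu-4c_1\sqrt{\nu\ln M}.
\]
\end{lemma}

\begin{proof}
We treat the maximum; the same argument with signs reversed handles the minimum. If $M\ge e^{27}$, apply \eqref{eq_reverse} with $\xi^2=\ln M/(9\nu)$. It gives $\Pr\{Y_i\ge(1+\xi)\nu\}\ge1/M$, so the maximum is at least $(1+\xi)\nu$ with probability at least $1/2$. Therefore
\[
\E\max_iY_i-\nu\ge\tfrac12\xi\nu-\E(Y_1-\nu)^-\ge\tfrac16\sqrt{\nu\ln M}-\tfrac12\sqrt\nu\ge\tfrac1{15}\sqrt{\nu\ln M}.
\]
If $M<e^{27}$, use $\E\max_iY_i-\nu\ge\frac12\E|Y_1-Y_2|$. The difference $Y_1-Y_2$ has second moment $2\nu$ and fourth moment $12\nu^2+2\nu\le15\nu^2$. H\"older's inequality then gives $\E|Y_1-Y_2|\ge\sqrt{8\nu/15}$, which suffices because $\ln M<27$.
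\end{proof}

\end{document}
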